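\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}

\title{Correlated Equilibria of Markov Games with Spectral Risk Preferences:
Polynomial Sample Complexity Holds Exactly for Finite Mixtures of CVaR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many simulator queries are needed to find a correlated equilibrium of a discounted Markov game in which the players apply a spectral risk measure both to the state transitions and to the randomness of play. The mediator may depend on time and may send arbitrary private signals. We prove a dichotomy. An $\varepsilon$-equilibrium can be learned with a number of queries polynomial in the numbers of players, states and actions per player, in the effective horizon and in $1/\varepsilon$ if and only if the risk measure is a finite mixture of conditional values-at-risk (CVaR). For every other spectral risk measure this fails even for coarse equilibria, and even if each query returns an exact transition distribution. If the distortion function is smooth and not linear, as for the Gini, Wang and exponential risk measures, then some $n$-player games with polynomially many states and actions require $2^{n^{\Omega(1)}}$ queries at inverse-polynomial accuracy. For risk measures with bounded spectrum, we also give an algorithm whose number of queries is polynomial whenever the number of actions per player is bounded.
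\end{abstract}

\section{Introduction}

A Markov game with $n$ players has exponentially many action profiles in every state. A learning algorithm whose cost grows exponentially with $n$ is said to suffer from the \emph{curse of multiagency}. For risk-neutral players, Nash equilibria require exponentially many queries \cite{Bab}. Correlated equilibria do not, since no-regret methods find them with polynomially many samples \cite{HM,GR,Jin,DGZ}. This has made them a standard target of multi-agent reinforcement learning.

In this paper, we ask whether correlation still removes the curse when the players are risk-averse. We start from the model of Huang, Hai and Haskell \cite{HHH}, in which a risk measure acts on two sources of randomness: the next state and the actions that are played. They sought a simulation-based method for this model, and conjectured that the complexity of their $Q$-learning method grows with the number of action profiles. We do not analyze that method. We determine, for each spectral risk measure, whether \emph{any} method has polynomial sample complexity once a mediator is allowed.

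\paragraph{Risk Preferences}
Spectral risk measures \cite{Acerbi,Kusuoka} are the averages of CVaR \cite{RU} over confidence levels. Nesting a one-step risk measure gives time-consistent preferences \cite{Rus}. Without expected utility, Nash equilibria may fail to exist \cite{Crawford,FP}. Keskin \cite{Keskin} defined correlated equilibria for such players. Phade and Anantharam \cite{PA} showed that signals richer than action recommendations enlarge the equilibrium set, and that calibrated learning converges to the enlarged set. Our correlated equilibria are the Markov version of theirs.

\paragraph{Risk-aware/Robust Games}
In robust Markov games \cite{Kardes}, the worst case is taken over transitions. The curse has been removed for several such models \cite{Shi,Wang}. Those guarantees average over the randomness of the correlation device, so the players are neutral to it. Another line of work obtains tractable equilibria by combining risk aversion with bounded rationality \cite{MPS}. Our players are fully rational, and they perceive as risk all the randomness that their signals leave unresolved.

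\paragraph{Complexity of Correlated Equilibria}
In finite risk-neutral games, exponential query bounds are known for exact correlated equilibria and for deterministic algorithms \cite{HN}, and for a refinement of correlated equilibrium \cite{AZ}. We treat randomized algorithms and a relaxation. The closest lower bounds concern swap regret against an adversary \cite{DDFG,PR,DFGSZ} and correlated equilibria of concave and polytope games \cite{ADFGSZ1,ADFGSZ2}. In those games a player has a continuum of strategies or exponentially many. In ours each player has polynomially many actions, and the difficulty comes from the risk measure.

\paragraph*{Contributions of This Work}
\begin{enumerate}
\item We prove that finite mixtures of CVaR are the only spectral risk measures for which correlated or coarse equilibria can be learned with polynomially many queries (Theorem~\ref{thm:main}).
\item We prove a quantitative lower bound in terms of the number of places at which the distortion function bends (Theorem~\ref{thm:lower}). It holds for every randomized algorithm and every finite signal space. For smooth nonlinear distortions it is $2^{n^{\Omega(1)}}$.
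\item For bounded spectra, we give an upper bound in terms of the same quantity, and a second algorithm that uses polynomially many queries when the number of actions is bounded (Theorem~\ref{thm:upper}).
\end{enumerate}
The lower bound is the main result, and its proof borrows several devices. Trees whose rewards increase with depth, and their compression by random codes, come from \cite{DDFG,PR,DFGSZ}. Reusing coordinates at distant scales is Assouad's idea \cite{Assouad}. Our smoothed threshold rule resembles the exponential mechanism \cite{DR}, and the last step is a zero-chain argument as in \cite{CDHS}. The new parts are the encoding of a tree metric in the risk of mixtures, and a fixed game in which the players themselves act as the adversary.

\section{Risk-aware Markov Games with a Mediator}

A game has players $1,\dots,n$, a finite state set $\mathcal S$, finite action sets $\mathcal A^i$, a transition kernel $P(\cdot\,|\,s,a)$, costs $c^i(s,a)\in[0,1]$ and a discount factor $\gamma\in(0,1)$. We put $A_*:=\max_i|\mathcal A^i|$ and $V:=1/(1-\gamma)$.

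\begin{assumption}\label{as:spectral}
All players use the same known spectral risk measure
\[
\rho(X)=\int_0^\infty h\big(\Pr(X>x)\big)\,dx\qquad(X\ge0\text{ bounded}),
\]
extended by $\rho(X+c)=\rho(X)+c$. The distortion $h:[0,1]\to[0,1]$ is continuous, concave and nondecreasing, with $h(0)=0$ and $h(1)=1$.
\end{assumption}

We also write $\rho(\mu)$ when $X$ has law $\mu$. The functional $\rho$ is monotone and $1$-Lipschitz in the supremum norm. It is concave in $\mu$, because $h$ is concave. For bounded $X$ and $Y$,
\begin{equation}\label{eq:diff}
\rho(X)-\rho(Y)=\int_{\mathbb R}\big[h(\Pr(X>x))-h(\Pr(Y>x))\big]\,dx .
\end{equation}
The slope of $h$ on $[p,1]$ is at most $1/p$. The spectrum is \emph{bounded} if $\Lambda:=h'(0+)$ is finite. In that case \eqref{eq:diff} gives
\begin{equation}\label{eq:lip}
|\rho(X)-\rho(Y)|\le\Lambda\,W_1(X,Y)\le\Lambda\,\E|X-Y|,
\end{equation}
where $W_1$ is the Wasserstein distance between the laws.

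Let $\nu:=-h''$ be the curvature measure on $(0,1)$. Then
\begin{equation}\label{eq:kusuoka}
h(u)=h'(1-)\,u+\int\min\{u,p\}\,\nu(dp).
\end{equation}
The distortion of $\mathrm{CVaR}_{1-p}$ is $\min\{u/p,1\}$, and we regard the mean as $\mathrm{CVaR}_0$. Hence $\rho$ is a finite mixture of CVaRs exactly when $\nu$ has finite support. For a power of two $M$, divide $[0,1)$ into the cells $[(j-1)/M,\,j/M)$. Call a cell \emph{heavy} if its $\nu$-mass is at least $M^{-2}$, and put
\[
k_\rho(M):=\text{the number of heavy cells}.
\]

\paragraph*{Mediated Equilibria}
A \emph{mediator} $\pi$ specifies, for each time $t\ge0$ and state $s$, a finitely supported joint law $\pi_{t,s}$ of signals $(\Theta^1,\dots,\Theta^n)$ and an action profile $A$. Player $i$ sees $\Theta^i$. He then either follows, so that $A^i$ is played for him, or plays an action $b$ of his own choice. The mediator is \emph{transparent} if each $A^i$ is a function of $\Theta^i$.

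For $v:\mathcal S\to\mathbb R$, let $X^i(a):=c^i(s,a)+\gamma v(S')$ with $S'\sim P(\cdot\,|\,s,a)$. Under $\pi_{t,s}$, define
\begin{gather*}
F^i_{t,s}(\theta;v):=\rho\big(X^i(A)\,\big|\,\Theta^i=\theta\big),\qquad
F^i_{t,s}(\theta,b;v):=\rho\big(X^i(b,A^{-i})\,\big|\,\Theta^i=\theta\big),\\
\bar F^i_{t,s}(\theta;v):=\min\Big\{F^i_{t,s}(\theta;v),\ \min_{b\in\mathcal A^i}F^i_{t,s}(\theta,b;v)\Big\}.
\end{gather*}
By concavity, randomizing among these options cannot improve on $\bar F$. The nested risk of always following and the nested risk of a best response are the unique bounded solutions of
\[
v^i_t(s)=\rho\big(F^i_{t,s}(\Theta^i;v^i_{t+1})\big),\qquad
\bar v^i_t(s)=\rho\big(\bar F^i_{t,s}(\Theta^i;\bar v^i_{t+1})\big).
\]

\begin{definition}\label{def:eq}
A mediator is an \emph{$\varepsilon$-coarse equilibrium} if, for every player $i$ and initial state $s$,
\[
\E\Big[F^i_{0,s}(\Theta^i;v^i_1)-\bar F^i_{0,s}(\Theta^i;\bar v^i_1)\Big]\le\varepsilon .
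\]
It is an \emph{$\varepsilon$-correlated equilibrium} if it is also transparent.
\end{definition}

The coarse notion is deliberately weak. With constant signals and independent stationary actions, it is the approximate version of the equilibrium of \cite{HHH}. With constant signals and arbitrary joint laws, it is coarse correlated equilibrium evaluated ex ante. In one-shot games it includes the notions of \cite{Keskin} and \cite{PA}. Our lower bound therefore applies to all of these.

Some relaxation of the equilibrium of \cite{HHH} is needed. The existence statement \cite[Theorem 1]{HHH} fails for CVaR, for the reason identified in \cite{Crawford}: best-response sets need not be convex.

\begin{example}
Take one state and $\rho=\mathrm{CVaR}_{1/2}$, so that values are $V$ times one-step risks. Player 1 pays $0$ at $(U,L)$, $1$ at $(U,R)$, and $1/2$ whenever he plays $D$. Player 2 pays $1$ at $(U,L)$ and $(D,R)$, and $0$ otherwise. Let the players choose $U$ and $R$ independently, with probabilities $p$ and $q$. If $p<1/2$, successive best responses force $q=0$ and then $p=1$. If $p>1/2$, they force $q=1$ and then $p=0$. If $p=1/2$, player 1 has one-step risk $(1+q)/2$, while a pure action gives $\min\{2q,1/2\}$, which is smaller. There is no stationary equilibrium.
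\end{example}

\paragraph*{The Dichotomy}
A \emph{query} $(s,a)$ returns the costs $c^i(s,a)$ and a sample from $P(\cdot\,|\,s,a)$. An \emph{exact query} returns the costs and the whole distribution. A class of equilibria is \emph{efficiently learnable} if some randomized algorithm finds an $\varepsilon$-equilibrium of every game, with probability at least $2/3$, using a number of queries polynomial in $n$, $A_*$, $|\mathcal S|$, $V$ and $1/\varepsilon$. The polynomial may depend on $\rho$, and computation is not restricted.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:spectral}, the following are equivalent.

(i) $\rho$ is a finite mixture of CVaRs.

(ii) Correlated equilibria are efficiently learnable.

(iii) Coarse equilibria are efficiently learnable with exact queries.

Suppose that $\nu$ has a nonzero absolutely continuous part. Then, for infinitely many $n$, finding an $n^{-4}$-coarse equilibrium with probability $2/3$ requires at least $2^{n^{1/72}}$ exact queries on $n$-player games with $\gamma=1/2$ and $A_*,|\mathcal S|\le n^2$.
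\end{theorem}

\begin{proof}
We use Theorems~\ref{thm:lower} and~\ref{thm:upper} below. Under (i), $\Lambda$ is finite and $k_\rho$ is bounded, so Theorem~\ref{thm:upper}(a) gives (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. For every $j$ there are $j$ disjoint compact intervals of positive $\nu$-mass. Each meets at most $M$ cells, so for large $M$ each meets a heavy cell, and these cells are distinct. Thus $k_\rho(M)\to\infty$. For every fixed $L\ge L_0$ and all large $M$, Theorem~\ref{thm:lower} then gives games that need more than $M^L-2$ queries, although all their parameters are at most $M^{60}$. So (iii) fails.

Finally, suppose that the absolutely continuous part of $\nu$ has density at least $c>0$ on a set of measure $c$. At least $cM/2$ cells meet this set in measure at least $c/(2M)$, and for large $M$ they are heavy. Apply Theorem~\ref{thm:lower} with $L=\lfloor(cM/10)^{1/4}\rfloor$. For large $M$ we have $M^L-2\ge2^{M^{1/4}}=2^{n^{1/72}}$.
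\end{proof}

\section{A Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $L_0$ with the following property. Let $\rho$ satisfy Assumption~\ref{as:spectral}, let $L\ge L_0$ be an integer, and let $M$ be a power of two with $k_\rho(M)\ge5L^4$. There is a distribution over games with
\[
\gamma=1/2,\qquad n=M^{18},\qquad A_*\le M^{19},\qquad|\mathcal S|\le M^{23}
\]
on which every algorithm that makes at most $M^L-2$ exact queries outputs an $M^{-60}$-coarse equilibrium with probability at most $2^{-M}$.
\end{theorem}

The games have one decision state, followed by absorption, and their costs are known in advance. We have not optimized the exponents.

\begin{proof}[Proof sketch]
(i) Where $h$ bends, a mixture of two cost laws is riskier than their average risk. Using $2L^4$ such places, we construct many laws of equal risk, indexed by binary strings. The extra risk of mixing them reproduces a tree metric on the strings.

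(ii) The actions of a player's opponents select a random leaf of a binary tree with $M^L$ leaves. Each internal node has a secret label for this player. An action names a depth and a label. Naming the label of a node makes its two subtrees produce the same cost law, and deeper actions are slightly cheaper. Whatever his signal is, a nearly optimal player must name the label of a node at which his belief about the leaf splits. In particular, he sometimes names it when the leaf lies in the left subtree. We call this a \emph{hit}.

(iii) The selected leaf is, roughly, the first leaf that few players hit. An equilibrium must therefore sometimes push the selection to the end of the tree.

(iv) A label affects costs only in the right subtree of its node. It follows that a query reveals the labels of at most one new node.
\end{proof}

The full proof is in Appendix~\ref{app:lower}.

\section{Learning Algorithms}

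In this section $\Lambda<\infty$ and $0<\varepsilon\le1$. Algorithm~\ref{alg} reduces the problem to stage games by backward induction. Its output depends on time.

\begin{algorithm}[h]
\caption{Backward induction with a stage solver}\label{alg}
\textbf{(Step 0)} Put $\eta=\varepsilon/(8\Lambda V)$, $t_0=\lceil V\ln(4V/\varepsilon)\rceil$ and $\hat v^i_{t_0}=0$. From time $t_0$ on, recommend a fixed profile.

\textbf{For} $t=t_0-1,\dots,0$ and $s\in\mathcal S$ \textbf{do}

\qquad\textbf{(Step 1)} Find a transparent $\pi_{t,s}$ with $\E\big[F^i_{t,s}(\Theta^i;\hat v^i_{t+1})-\bar F^i_{t,s}(\Theta^i;\hat v^i_{t+1})\big]\le\eta$ for all $i$.

\qquad\textbf{(Step 2)} For all $i$, compute $\hat v^i_t(s)\in[0,V]$ within $\eta$ of $\rho\big(F^i_{t,s}(\Theta^i;\hat v^i_{t+1})\big)$.

\textbf{end for}

\textbf{Return} $\pi$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
Suppose that Assumption~\ref{as:spectral} holds and $\Lambda<\infty$. Let $M$ be the least power of two with $M\ge96\Lambda^2V^2/\varepsilon$. With probability at least $1-\delta$, Algorithm~\ref{alg} returns an $\varepsilon$-correlated equilibrium. Depending on the stage solver, the number of queries is a fixed polynomial in $n,A_*,|\mathcal S|,M,\log(1/\delta)$ multiplied by
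\[
\text{(a) } M^{O(k_\rho(M))},\qquad\text{(b) } M^{O(A_*)},\qquad\text{or (c) } A_*^{\,n}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
For (a), the mediator recommends an action together with one CVaR threshold for each heavy cell. By the formula of \cite{RU}, this gives an expected-cost game, to which no-regret learning applies. For (b), each player stores past rounds in which he used different mixed actions. A fixed-point argument groups rounds with nearly equal mixed actions, so that this mixed action is optimal for the group. The group becomes part of his signal. The use of a fixed point on a grid is in the spirit of deterministic calibration \cite{KF}. For (c), we sample every profile.
\end{proof}

Parts (a) and (c) use standard tools. The full proof is in Appendix~\ref{app:upper}.

\section{Application to Common Risk Measures}

Table~\ref{tab} lists the consequences for familiar risk measures. In the second row, $\nu$ has $j$ atoms, and $k_\rho(M)=j$ for large $M$.

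\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Risk measure & Distortion $h(u)$ & Worst-case queries\\
\midrule
Mean, CVaR, mean--CVaR & at most one kink & polynomial\\
Mixture of CVaRs & $j$ kinks & polynomial, degree $O(j)$ and $\Omega(j^{1/4})$\\
Gini, $\E\max\{X,X'\}$ with $X'$ an independent copy & $2u-u^2$ & at least $2^{n^{\Omega(1)}}$\\
Exponential spectrum, $c>0$ & $(1-e^{-cu})/(1-e^{-c})$ & at least $2^{n^{\Omega(1)}}$\\
Wang transform, $c>0$ & $\Phi(\Phi^{-1}(u)+c)$ & at least $2^{n^{\Omega(1)}}$\\
Proportional hazard, $0<c<1$ & $u^c$ & at least $2^{n^{\Omega(1)}}$\\
\bottomrule
\end{tabular}
\caption{The last four rows concern games with $A_*$, $|\mathcal S|$ and $1/\varepsilon$ polynomial in $n$.}\label{tab}
\end{table}

The lower bound also holds for a mixture of the mean with any fixed positive weight on the Gini measure. Thus arbitrarily slight risk aversion can restore the curse. On the other hand, fix $\gamma$ and a bounded spectrum. Theorem~\ref{thm:upper} shows that superpolynomial complexity requires $1/\varepsilon$, $A_*$ and $n$ all to grow.

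\begin{remark}
The obstruction comes from the second source of risk in \cite{HHH}. Suppose that $\rho$ is applied only to the transition, and that action profiles are averaged. The stage game is then an expected-cost game with entries $\rho(X^i(a))$. For a bounded spectrum, each entry can be estimated from polynomially many samples, so no-regret learning needs only polynomially many queries. See \cite{Wang} for such a result with total-variation uncertainty.
\end{remark}

\section{Conclusion}

When players are averse to the randomness of play, a mediator removes the curse of multiagency for finite mixtures of CVaR and for no other spectral risk measure. Two questions remain open. For a mixture of $j$ CVaRs, we have only placed the degree of the sample complexity between orders $j^{1/4}$ and $j$. We also have no classification for coherent risk measures that are not spectral.

\appendix
\section{Appendix}

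\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsubsection*{Preliminaries}

We have $L\ge L_0$ and $M\ge k_\rho(M)\ge5L^4$. Numerical inequalities that hold once the absolute constant $L_0$ is large are used without comment. Put
\begin{gather*}
k=L^4,\qquad K=2^{1/L},\qquad D=L\log_2M,\qquad T=2^D=M^L,\\
N=D+19\log_2M,\qquad n=M^{18},\qquad\beta=M^{-7}.
\end{gather*}
Then $K^D=M$, $K^N\le M^2$ and $D\le M/8$.

Number the positions of a string $z\in\{0,1\}^N$ as $1,\dots,N$ from right to left. Put $\dist(z,z'):=K^j$ if $j$ is the largest position at which $z$ and $z'$ differ, and $\dist(z,z):=0$. For a distribution $w$ on strings, define
\[
\mathcal E(w):=\min_{z^*}\sum_zw(z)\dist(z,z^*).
\]

\subsubsection*{Step 1: Embed the tree metric in $k$ coordinates}

\begin{lemma}\label{lem:embed}
Let $\alpha_1,\dots,\alpha_k\in[0,2]$ and $|x|_r:=\alpha_rx^++(2-\alpha_r)(-x)^+$. There are a number $\kappa\in[1/L,1]$ and maps $y_1,\dots,y_k:\{0,1\}^N\to[0,2M^2]$, each taking at most $4M^2$ values, such that for all $z,z'$,
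\[
\Big|\frac1k\sum_{r=1}^k\big|y_r(z)-y_r(z')\big|_r-\kappa\dist(z,z')\Big|\le\frac{\kappa\dist(z,z')}{5L}.
\]
\end{lemma}

\begin{proof}
Let $J=L\lceil5\log_2L\rceil$, so that $K^{-J}\le L^{-5}$. Pad strings with zeros on both sides. Independently for each $r$, choose a uniform residue modulo $J$ and a uniform function $R_r:\{0,1\}^J\to\{0,1\}$. Put
\[
y_r(z):=\sum_jK^jR_r(z_j,\dots,z_{j+J-1}),
\]
where $j$ runs over the integers in $[2-J,N]$ with the chosen residue. Then $y_r\le K^N/(1-K^{-J})\le2M^2$. There are at most $N/J+2$ terms, so $y_r$ takes at most $4\cdot2^{N/L}\le4M^2$ values.

Let $\dist(z,z')=K^{j^*}$. The block containing position $j^*$ starts at $j^*-o_r$, where $o_r$ is uniform on $\{0,\dots,J-1\}$. The strings differ on this block and agree on all higher blocks. Hence
\[
\big|K^{-j^*}(y_r(z)-y_r(z'))-K^{-o_r}\xi_r\big|\le2L^{-5},
\]
where $\xi_r$ is the difference of the two values of $R_r$ on this block. Given $o_r$, it equals each of $1$ and $-1$ with probability $1/4$, and is $0$ otherwise.

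The variables $Y_r:=|K^{-o_r}\xi_r|_r\in[0,2]$ are independent, with common mean
\[
\kappa:=\tfrac12\E K^{-o_r}\ge\frac L{4J}\ge\frac1{24\log_2L}.
\]
By Hoeffding's inequality, their average differs from $\kappa$ by more than $\kappa/(10L)$ with probability at most $2\exp(-L^2\kappa^2/200)$. The vector $(Y_r)$ depends on $(z,z')$ only through $j^*\bmod J$ and the bits at distance less than $J$ from position $j^*$. There are at most $J2^{4J}=\exp(O(L\log L))$ possibilities. By a union bound, some choice of residues and functions works for all pairs. Finally, $|\cdot|_r$ is positively homogeneous and $2$-Lipschitz, and $4L^{-5}\le\kappa/(10L)$.
\end{proof}

\subsubsection*{Step 2: Encode the metric in the risk of mixtures}

\begin{lemma}\label{lem:code}
There are probability laws $\mu_z$ for $z\in\{0,1\}^N$, and numbers $\rho_0$, $\sigma\in[M^{-51},1]$ and $\bar x\in(0,1]$, with the following properties.

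(a) For every distribution $w$ on strings, the mixture $\mu_w:=\sum_zw(z)\mu_z$ satisfies
\[
\sigma\min\{M^{-2},\mathcal E(w)\}\le\rho(\mu_w)-\rho_0\le\sigma K\mathcal E(w).
\]

(b) Each $\mu_z$ is supported on $[0,\bar x]$ and gives mass at least $1/(2M)$ to $\bar x$.

(c) We have $\mu_z=\omega\mu_z'+(1-\omega)\mu^\circ$, where $0<\omega\le1/n$, the law $\mu^\circ$ is supported on at most $M$ points, and the laws $\mu'_z$ are supported on a common set of at most $4M^3$ points.
\end{lemma}

\begin{proof}
\emph{Windows.} Choose $2k$ heavy cells, no two adjacent and none first or last. Each contains a closed interval $I_0$ (up to an endpoint) of length $M^{-20}/2$ with $\nu(I_0)\ge M^{-21}/2$. For $l\le M^2/4$, let $I_l$ be $I_0$ extended by $lM^{-22}$ on both sides. These intervals lie in $[1/(2M),1)$, which has $\nu$-mass at most $2M$. Since $(1+1/M)^{M^2/4}\ge2^{M/4}>4M^{22}$, some $l<M^2/4$ satisfies
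\[
\nu(I_{l+1})\le(1+1/M)\,\nu(I_l).
\]
Take $I_{l+1}$ as a \emph{window}. This gives disjoint windows $[p_j,q_j]$, $j=1,\dots,2k$, of lengths between $M^{-20}/2$ and $M^{-20}$. Number them from right to left, so that $q_{j+1}<p_j$.

Put $h_j:=h(q_j)-h(p_j)$, which is positive because $h$ is nondecreasing and not affine on the window. The function
\[
\phi_j(u):=h\big(p_j+u(q_j-p_j)\big)-h(p_j)-uh_j
\]
is concave on $[0,1]$ and vanishes at both ends. Put $g_j^+:=\phi_j'(0+)$ and $g_j^-:=-\phi_j'(1-)$. Then
\[
g_j:=g_j^++g_j^-=(q_j-p_j)\,\nu\big((p_j,q_j)\big)\ge M^{-42}.
\]
Concavity gives, for all $u\in[0,1]$,
\begin{equation}\label{eq:up}
\phi_j(u)\le g_j^+u,\qquad\phi_j(1-u)\le g_j^-u .
\end{equation}
The two open end strips of relative length $M^{-2}$ lie in $I_{l+1}\setminus I_l$, and $I_l\subset(p_j,q_j)$. So $\phi_j'$ changes by at most $g_j/M$ across each strip. For $u\le M^{-2}$ this gives
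\begin{equation}\label{eq:low}
\phi_j(u)\ge(g_j^+-g_j/M)\,u,\qquad\phi_j(1-u)\ge(g_j^--g_j/M)\,u .
\end{equation}

\emph{The laws.} Let $\zeta=M^{-50}$. For $r=1,\dots,k$, define $\zeta_{2r-1},\zeta_{2r}>0$ by
\[
\zeta_{2r-1}h_{2r-1}=\zeta_{2r}h_{2r},\qquad\zeta_{2r-1}g_{2r-1}+\zeta_{2r}g_{2r}=2\zeta/k .
\]
Apply Lemma~\ref{lem:embed} with $\alpha_r:=(k/\zeta)(\zeta_{2r-1}g^+_{2r-1}+\zeta_{2r}g^-_{2r})\in[0,2]$, and put
\[
Z_{2r-1}(z):=\zeta_{2r-1}y_r(z),\qquad Z_{2r}(z):=\zeta_{2r}\big(2M^2-y_r(z)\big).
\]
Let $x_1=0$, $x_{j+1}=x_j+2M^2\zeta_j$ and $\bar x=x_{2k+1}$. Since $\zeta_j\le2M^{-8}/k$, we have $\bar x\le1$. Define $\mu_z$ by its survival function:
\[
\mu_z\big((x,\infty)\big)=
\begin{cases}
1,&x<0,\\
q_j,&x_j\le x<x_j+Z_j(z),\\
p_j,&x_j+Z_j(z)\le x<x_{j+1},\\
0,&x\ge\bar x .
\end{cases}
\]
This law has mass $q_j-p_j$ at each point $x_j+Z_j(z)$. The rest of its mass sits on $x_1,\dots,x_{2k+1}$, with weights that do not depend on $z$. The moving mass is $\omega\le2kM^{-20}\le1/n$, and the mass at $\bar x$ is at least $p_{2k}\ge1/(2M)$. This proves (b) and (c).

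\emph{The risk of a mixture.} The number $\rho_0:=\sum_j\big(2M^2\zeta_jh(p_j)+h_jZ_j(z)\big)$ does not depend on $z$, by the first equation for the $\zeta_j$. With $z\sim w$, the definition of $\rho$ therefore gives
\[
\rho(\mu_w)-\rho_0=\sum_j\int_0^{2M^2\zeta_j}\phi_j\big(\Pr(Z_j(z)>x)\big)\,dx .
\]
Fix $z^*$ and put
\[
B(z,z^*):=\sum_j\Big[g_j^+\big(Z_j(z)-Z_j(z^*)\big)^++g_j^-\big(Z_j(z^*)-Z_j(z)\big)^+\Big]
=\frac\zeta k\sum_r\big|y_r(z)-y_r(z^*)\big|_r .
\]
Split the $j$th integral at $Z_j(z^*)$. Use the first inequality of \eqref{eq:up} above this point and the second below it. We obtain
\[
\rho(\mu_w)-\rho_0\le\E B(z,z^*).
\]
If $w(z^*)\ge1-M^{-2}$, then \eqref{eq:low} applies in the same way and gives
\[
\rho(\mu_w)-\rho_0\ge\E\Big[B(z,z^*)-\tfrac1M\big(B(z,z^*)+B(z^*,z)\big)\Big].
\]
Put $\sigma:=\zeta\kappa(1-\frac1{4L})$. By Lemma~\ref{lem:embed}, the last bracket is at least $\sigma\dist(z,z^*)$. Also $B(z,z^*)\le\sigma K\dist(z,z^*)$, because $(1+\frac1{5L})/(1-\frac1{4L})\le1+0.6/L\le K$. This proves the upper bound in (a), and the lower bound when some string has weight at least $1-M^{-2}$.

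Otherwise $w$ belongs to the polytope of distributions whose weights are all at most $1-M^{-2}$. Its vertices are the two-point distributions with weights $1-M^{-2}$ and $M^{-2}$. At each vertex we have just shown that $\rho(\mu_w)-\rho_0\ge\sigma M^{-2}$. Concavity extends this bound to the polytope.
\end{proof}

\subsubsection*{Step 3: Show that a nearly optimal player scores hits}

Consider the binary tree of strings of length at most $D$. Identify its leaves with $0,\dots,T-1$ in lexicographic order, and let $I(u)$ be the set of leaves with prefix $u$. In this step, fix one player and a label $\ell(u)\in\{1,\dots,n\}$ for every internal node $u$.

An action is a pair $a=(d,b)\in\{1,\dots,D\}\times\{1,\dots,n\}$, and $d(a):=d$ is its depth. Given a leaf $t$, let $u$ be its prefix of length $d-1$, and put
\[
\psi_a(t):=\begin{cases}u0,&\text{if }\ell(u)=b,\\ \text{the prefix of $t$ of length $d$},&\text{otherwise.}\end{cases}
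\]
Thus $\psi_a(t)$ depends on $\ell(u)$ only when $t\in I(u1)$. We say that $a$ \emph{hits} $t$ if $\ell(u)=b$ and $t\in I(u0)$.

Fix an injective encoding $\mathrm{enc}$ of actions by $19\log_2M$ bits, and form the concatenation
\[
z(a,t):=\mathrm{enc}(a)\,0^{D-d}\,\psi_a(t)\in\{0,1\}^N .
\]
Strings with the same action are at distance at most $K^D=M$. Strings with different actions are at distance more than $M$.

Define discounts by $e_1=0$ and $e_{d+1}=K^3e_d+4M\beta$. Then
\[
e_D\le4M\beta DK^{3D}\le M^{-2}/2 .
\]
Let $\xi$ be a joint law of an action $a$ and a leaf $t$. Given $(a,t)$, draw $X\sim\mu_{z(a,t)}$, and put
\[
f(\xi):=\frac{\rho\big(X-\sigma e_{d(a)}\big)-\rho_0}{\sigma}.
\]
For a fixed action $a'$, write $f(a')$ for the same quantity when $a$ is replaced by $a'$ and $t$ keeps its marginal law.

\begin{lemma}\label{lem:hit}
Suppose that every leaf has probability at most $1/2$ under $\xi$, and that $f(\xi)\le f(a')+\beta$ for every action $a'$. Then $\xi(a\text{ hits }t)\ge\beta$.
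\end{lemma}

\begin{proof}
Let $w$ be the law of $z(a,t)$ and $\mathcal E=\mathcal E(w)$. For $a'=(1,\ell(\text{root}))$, the string $z(a',t)$ does not depend on $t$, so $f(a')=0$. Hence $f(\xi)\le\beta$. Monotonicity and Lemma~\ref{lem:code}(a) give $f(\xi)\ge\min\{M^{-2},\mathcal E\}-e_D$. Since $\beta+e_D<M^{-2}$, it follows that
\[
\mathcal E<M^{-2},\qquad\rho(X)-\rho_0\ge\sigma\mathcal E .
\]
Let $z^*$ attain the minimum defining $\mathcal E$. Then $w(z^*)\ge1-\mathcal E>0$, so $z^*=z(a^*,t^*)$ for some $a^*=(d,b)$ and $t^*$. Moreover $\xi(a\ne a^*)\le\mathcal E/M$.

Put $Y:=X-\sigma e_D\mathbf 1\{a\ne a^*\}$, so that $X-\sigma e_{d(a)}\ge Y-\sigma e_d$. By Lemma~\ref{lem:code}(b), the survival functions of $X$ and $Y$ are at least $1/(4M)$ below $\bar x$ and vanish from $\bar x$ on. The slope of $h$ on $[1/(4M),1]$ is at most $4M$. So \eqref{eq:diff} gives $\rho(X)-\rho(Y)\le4M\,\E(X-Y)\le4\sigma e_D\mathcal E$. Consequently
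\begin{equation}\label{eq:follow}
f(\xi)\ge(1-4e_D)\mathcal E-e_d\ge\mathcal E/K-e_d,\qquad\text{and so}\qquad\mathcal E\le K(e_d+\beta).
\end{equation}

Suppose, for a contradiction, that $\xi(a\text{ hits }t)<\beta$. Let $u$ be the prefix of $t^*$ of length $d-1$, and let $G:=\{t:\psi_{a^*}(t)=\psi_{a^*}(t^*)\}$. If $\ell(u)=b$, then $G=I(u)$, and we put $u'=u1$. Otherwise $G=I(u')$ for a child $u'$ of $u$. In both cases $a^*$ hits every leaf of $G\setminus I(u')$, so
\begin{equation}\label{eq:light}
\xi\big(a=a^*,\ t\in G\setminus I(u')\big)<\beta .
\end{equation}
The set $I(u')$ therefore has probability at least $1-\mathcal E-\beta>1/2$. Thus $u'$ is not a leaf, and $d<D$.

Consider the deviation $a'=(d+1,\ell(u'))$ and the string $z'=\mathrm{enc}(a')\,0^{D-d-1}\,u'0$. We bound $\dist(z(a',t),z')$ for each pair $(a,t)$.
\begin{itemize}
\item It is always at most $M$, and it is $0$ if $t\in I(u')$.
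\item If $a\ne a^*$, it is at most $M\le\dist(z(a,t),z^*)$.
\item If $a=a^*$ and $t\notin G$, let $p\le d$ be the first digit, from the left, at which $t$ differs from $u'$. Then $\psi_{a'}(t)$ and $u'0$ first differ at digit $p$. So do $\psi_{a^*}(t)$ and $\psi_{a^*}(t^*)$: this is immediate for $p<d$, and follows from $t\notin G$ for $p=d$. The first pair is one digit longer, so the distance equals $K\dist(z(a,t),z^*)$.
\end{itemize}
Together with \eqref{eq:light}, these bounds give $\E\dist(z(a',t),z')\le K\mathcal E+M\beta$. Lemma~\ref{lem:code}(a) yields
\[
f(a')\le K^2\mathcal E+KM\beta-e_{d+1}.
\]
Combining this with $f(\xi)\le f(a')+\beta$ and \eqref{eq:follow}, we get
\[
e_{d+1}\le e_d+(K^2-1/K)\,\mathcal E+(KM+1)\beta\le K^3e_d+(K^3+KM)\beta<K^3e_d+4M\beta .
\]
This contradicts the definition of $e_{d+1}$.
\end{proof}

\subsubsection*{Step 4: Construct the game}

Give each player $i$ his own labels $\ell^i(u)$, all independent and uniform on $\{1,\dots,n\}$. They define his strings $z^i(a^i,t)$ and his hits. The labels are the only random part of the game.

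For $1\le r\le T-1$, let $u_r$ be the unique internal node such that $r$ is the first leaf of $I(u_r1)$. Each internal node occurs once in this list, and $u_{T-1}=1^{D-1}$. We record two facts:
\begin{equation}\label{eq:causal}
t\in I(u_r0)\ \Longrightarrow\ r>t,\qquad\qquad z^i(a^i,t)\text{ depends only on labels of nodes }u_r\text{ with }r\le t .
\end{equation}

\emph{Selecting a leaf.} Let $\Delta=M^9$. Given the actions of a set of players, let $H(u)$ count the players $i$ in the set with $a^i=(|u|+1,\ell^i(u))$. Put $\bar H(T-1):=0$, and for $t\le T-2$ put
\[
\bar H(t):=\max\{H(u):t\in I(u0)\text{ or }t+1\in I(u0)\}.
\]
For every leaf $t$, define
\[
\Gamma(t):=\Big(\min\Big\{\Delta,\ 3\Delta-\bar H(t),\ \min_{t'<t}\bar H(t')-\Delta\Big\}\Big)^+,\qquad
W(t):=2^{\Gamma(t)/M^8}-1 ,
\]
where an empty minimum is $+\infty$. The first $t$ with $\bar H(t)\le2\Delta$ has $\Gamma(t)=\Delta$. Hence $\sum_tW(t)\ge2^M-1\ge T$.

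Draw $\tau$ with probability proportional to $W(\tau)$, and select the leaf $\tau$ or $\tau+1\bmod T$ with equal probabilities. Write $\lambda(a)$ for the law of this leaf when all players are counted, and $\lambda(a^{-i})$ when player $i$ is omitted. Call a profile $a$ \emph{final} if $H(u_{T-1})>\Delta$ when all players are counted.

\begin{lemma}\label{lem:select}
(a) Each leaf has probability at most $1/2$.

(b) The total variation distance between $\lambda(a)$ and $\lambda(a^{-i})$ is at most $2M^{-8}$.

(c) If $a$ is not final, each leaf in the support of $\lambda(a)$ is hit by at most $3\Delta D$ players.

(d) Let $1\le r\le T-1$, and suppose that $H(u_{r'})\le\Delta$ for all $r'\ge r$. Then the law of the leaf is unchanged when these counts are replaced by zero, and it is supported on $\{0,\dots,r\}$.
\end{lemma}

\begin{proof}
Part (a) is immediate. For (b), omitting a player changes each $\Gamma(t)$ by at most one. The new weights $W'$ therefore satisfy $|W'(t)-W(t)|\le M^{-8}(W(t)+1)$. The total variation distance is at most $\sum_t|W'(t)-W(t)|/\sum_tW(t)\le2M^{-8}$.

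For (c), note that $\bar H(T-2)=H(u_{T-1})\le\Delta$, so $W(T-1)=0$. Thus $\tau\le T-2$ and $\bar H(\tau)<3\Delta$. The number of players hitting a leaf $t\in\{\tau,\tau+1\}$ is the sum of $H(u)$ over the at most $D$ nodes with $t\in I(u0)$. Each term is at most $\bar H(\tau)$.

For (d), observe that $\Gamma$ depends on $\bar H$ only through $\max\{\bar H,\Delta\}$. So the replacement has no effect. After it, $\bar H(r-1)=0$ by \eqref{eq:causal}, which forces $\tau\le r-1$.
\end{proof}

\emph{States and costs.} Let $\gamma=1/2$. There is one decision state $s_0$, where $c^i(s_0,a)=\sigma(e_D-e_{d(a^i)})\in[0,1]$. From $s_0$ the next state is drawn as follows.
\begin{enumerate}
\item Draw $x^\circ\sim\mu^\circ$.
\item Independently, select each player with probability $\omega$, and nobody with probability $1-n\omega$. At most one player is selected. If nobody is, move to the state $(x^\circ)$.
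\item If $i$ is selected, draw $t\sim\lambda(a^{-i})$ and $x\sim\mu'_{z^i(a^i,t)}$, and move to the state $(i,x,x^\circ)$.
\end{enumerate}
These states are absorbing. In state $(i,x,x^\circ)$, player $i$ pays $x$ in each period. In all other cases a player pays $x^\circ$ in each period, whatever the actions are. By Lemma~\ref{lem:code}(c), there are at most $1+M+4nM^4\le M^{23}$ states. Each player has $Dn\le M^{19}$ actions.

On absorbing states, $v^i_1$ and $\bar v^i_1$ agree, and $\gamma v^i_1$ equals the cost per period. By Lemma~\ref{lem:code}(c), given the profile $a$ at $s_0$, the variable $\gamma v^i_1(S')$ has the law obtained by drawing $t\sim\lambda(a^{-i})$ and then sampling from $\mu_{z^i(a^i,t)}$.

\begin{lemma}\label{lem:final}
For every choice of labels and every $M^{-60}$-coarse equilibrium $\pi$, the law $\pi_{0,s_0}$ gives probability at least $\beta/4$ to final profiles.
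\end{lemma}

\begin{proof}
Given the mediator's draw, let $t^i\sim\lambda(A^{-i})$. Let $\xi_\theta$ be the law of $(A^i,t^i)$ given $\Theta^i=\theta$. The risk of following is $\sigma e_D+\rho_0+\sigma f(\xi_\theta)$. The law of $t^i$ does not involve the action of player $i$, so the risk of playing $a'$ is $\sigma e_D+\rho_0+\sigma f(a')$.

The integrand in Definition~\ref{def:eq} is nonnegative, and its mean is at most $M^{-60}\le\sigma\beta/2$. With probability at least $1/2$ over $\Theta^i$, it is therefore at most $\sigma\beta$. Lemmas~\ref{lem:hit} and~\ref{lem:select}(a) give $\Pr(A^i\text{ hits }t^i)\ge\beta/2$ for every $i$.

On the other hand, if $a$ is not final, Lemma~\ref{lem:select}(b,c) gives
\[
\frac1n\sum_i\Pr\big(a^i\text{ hits }t^i\,\big|\,A=a\big)\le\frac{3\Delta D}n+2M^{-8}\le\frac\beta4 .
\]
Averaging over $A$ proves the claim.
\end{proof}

\subsubsection*{Step 5: Show that a query reveals at most one new node}

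Only the rows $P(\cdot\,|\,s_0,a)$ depend on the labels, so we may assume that all queries are made at $s_0$. Fix the algorithm's internal randomness.

For $1\le r\le T-2$, let $\mathcal O_r(a)$ be the row computed as in Step 4, but with the counts $H(u_{r'})$ replaced by zero for all $r'\ge r$. By Lemma~\ref{lem:select}(d) and \eqref{eq:causal}, the oracle $\mathcal O_r$ depends only on the labels of $u_1,\dots,u_r$. Furthermore, $\mathcal O_r(a)$ is the true row whenever the full profile $a$ has $H(u_{r'})\le\Delta$ for all $r'\ge r$, since omitting a player cannot increase a count.

Simulate the algorithm, answering its $r$th query by $\mathcal O_r$. This query is independent of the labels of $u_{r'}$ for all $r'\ge r$. For a profile independent of the labels of $u$, the count $H(u)$ is conditionally a sum of at most $n$ independent Bernoulli$(1/n)$ variables. Therefore
\[
\Pr\big(H(u)>\Delta\big)\le\binom n\Delta n^{-\Delta}\le\frac1{\Delta!}.
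\]
By a union bound, the simulated and true runs agree except with probability $T^2/\Delta!$.

After at most $T-2$ queries, the simulated output is independent of the labels of $u_{T-1}$. The expected probability that it gives to final profiles is at most $1/\Delta!$. By Markov's inequality and Lemma~\ref{lem:final}, the true run succeeds with probability at most
\[
\frac{T^2+4/\beta}{\Delta!}\le2^{-M}.
\]
Since $T=M^L$, this proves Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsubsection*{Preliminaries}

Our choices give $12\Lambda V/M\le\eta$. At a stage $(t,s)$, the variables $X^i(a)=c^i(s,a)+\gamma\hat v^i_{t+1}(S')$ lie in $[0,V]$, and one query samples them for all $i$. We drop the indices $t,s$ and the argument $\hat v^i_{t+1}$ from $F$. We use two standard results.

First, the empirical distribution function of $m$ independent samples is uniformly within $1/M$ of the true one, except with probability $2e^{-2m/M^2}$ \cite{Massart}. In that case the $W_1$ error is at most $V/M$, and by \eqref{eq:lip} the risk is estimated within $\Lambda V/M$.

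Second, for $Q$ actions and adaptively chosen loss vectors $l_1,\dots,l_R\in[0,1]^Q$, there is an online algorithm whose mixed actions $x_r$ satisfy \cite{BM}
\[
\sum_j\max_{j'}\sum_{r\le R}x_r(j)\big(l_r(j)-l_r(j')\big)=O\big(\sqrt{RQ\log Q}\big).
\]
We divide the failure probability $\delta$ equally among all estimates. This affects only the polynomial factor.

\subsubsection*{Step 1: Reduce to stage games}

Given $\pi_{t,s}$, carry out Step 2 of Algorithm~\ref{alg} by estimating $F^i(\theta)$ for each player and signal from fresh samples. Then apply $\rho$ to these estimates under the known law of $\Theta^i$. The error is at most $\Lambda V/M\le\eta$, and the cost is polynomial per signal.

Both recursions are $\gamma$-Lipschitz in the continuation value. By \eqref{eq:lip}, the guarantee in Step 1 of the algorithm gives $|\rho(F^i(\Theta^i))-\rho(\bar F^i(\Theta^i))|\le\Lambda\eta$. Hence, for $t<t_0$,
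\begin{align*}
\|v^i_t-\hat v^i_t\|_\infty&\le\eta+\gamma\|v^i_{t+1}-\hat v^i_{t+1}\|_\infty,\\
\|\bar v^i_t-\hat v^i_t\|_\infty&\le(1+\Lambda)\eta+\gamma\|\bar v^i_{t+1}-\hat v^i_{t+1}\|_\infty .
\end{align*}
Both norms are at most $V$ at time $t_0$. As $\Lambda\ge1$, the quantity in Definition~\ref{def:eq} is at most
\[
\eta+(2+\Lambda)V\eta+2\gamma^{t_0}V\le4\Lambda V\eta+\varepsilon/2=\varepsilon .
\]
It remains to give the three stage solvers.

\subsubsection*{Step 2: Recommend thresholds (part (a))}

Let the heavy cells have masses $\nu_j$ and right endpoints $p_j$. In \eqref{eq:kusuoka}, move the mass of each heavy cell to its right endpoint and delete the other cells. This changes $h$ by at most $\Lambda/M+1/M$. For $X\in[0,V]$ we have \cite{RU}
\[
\int_0^V\min\{\Pr(X>x),p\}\,dx=\min_{0\le y\le V}\big\{py+\E(X-y)^+\big\},
\]
and the expression in braces is $1$-Lipschitz in $y$. Let $\mathcal Y:=\{0,V/M,\dots,V\}^{k_\rho(M)}$ and
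\[
G(x,y):=h'(1-)\,x+\sum_j\nu_j\big(p_jy_j+(x-y_j)^+\big)\in[0,\Lambda V].
\]
Then
\begin{equation}\label{eq:approx}
\Big|\rho(X)-\min_{y\in\mathcal Y}\E G(X,y)\Big|\le3\Lambda V/M .
\end{equation}

Consider the expected-cost game in which player $i$ chooses $(a^i,y^i)\in\mathcal A^i\times\mathcal Y$ and pays $\E G(X^i(a),y^i)$. It has at most $Q=A_*(M+1)^{k_\rho(M)}$ actions per player. Let all players run the algorithm of \cite{BM} for $R$ rounds. In each round, sample a profile $a$ from their mixed actions, and query $(b,a^{-i})$ for all $i$ and $b$. This gives unbiased estimates of all loss vectors.

The mediator chooses a uniform round, draws $(A^i,Y^i)$ independently from the mixed actions of that round, and sends $\Theta^i=(A^i,Y^i)$. Apply Azuma's inequality to each pair of actions of each player. For $R$ polynomial in $Q$, $M$ and $\log(n/\delta')$, with probability $1-\delta'$ every player satisfies
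\[
\E\Big[\E\big(G(X^i(A),Y^i)\,\big|\,\Theta^i\big)-\min_{b,y}\E\big(G(X^i(b,A^{-i}),y)\,\big|\,\Theta^i\big)\Big]\le\eta/2 .
\]
By \eqref{eq:approx}, $\E[F^i(\Theta^i)-\bar F^i(\Theta^i)]\le\eta/2+6\Lambda V/M\le\eta$. Each player has at most $Q$ signals, which proves (a).

\subsubsection*{Step 3: Group rounds (part (b))}

For each player, fix a $1/(2M)$-net $\mathcal N$ of his mixed actions in the $\ell_1$ norm, with $|\mathcal N|\le(5M)^{A_*}$. Fix continuous functions $\chi_q(x)\ge0$, for $q\in\mathcal N$, that sum to one and vanish when $\|x-q\|_1\ge1/M$.

Each $q\in\mathcal N$ is a \emph{slot}. A slot is either empty or holds one past round, with a weight in $(0,1]$. All slots are initially empty. We run $R=M(5M)^{A_*}$ rounds of the following procedure.
\begin{enumerate}
\item Each player chooses an empty slot $q$ and uses the mixed action $q$.
\item For each $i$ and $b$, estimate the law of $X^i(b,A^{-i})$ within $W_1$ distance $V/M$, where the opponents independently use their current mixed actions. Player $i$ stores the round in his chosen slot $q$ with weight one, together with these estimates $\hat m_q(b)$.
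\item If all his slots are now full, the player finds a mixed action $x^*$ supported on
\[
\arg\min_b\ \rho\Big(\sum_q\chi_q(x^*)\,\hat m_q(b)\Big).
\]
He removes weight $c\,\chi_q(x^*)$ from each slot $q$, with $c>0$ as large as possible. The removed weights form a \emph{group}.
\end{enumerate}
The point $x^*$ exists by Kakutani's theorem. Indeed, the displayed risks are continuous in the argument of $\chi_q$, so the mixed actions supported on their minimizers form a correspondence with closed graph and nonempty convex values. Forming a group empties at least one slot, so the next round can be played. At the end, the player's remaining weights form one \emph{leftover} group.

The unit weight of every round is now divided among the groups of each player. The mediator chooses a uniform round and draws the actions independently from the mixed actions of that round. For each player, it independently draws a group according to the division of that round. The signal $\Theta^i$ consists of the group and $A^i$. This mediator is transparent and has at most $(R+1)A_*$ signals per player.

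Fix a player and a group other than the leftover one, and write $\chi_q=\chi_q(x^*)$. Given this group, the slot of the round and the player's action have joint law $\chi_q\,q(b)$. Given the round, the opponents' actions are independent of both the group and his action. Let $\bar q:=\sum_q\chi_q\,q$, and let $\chi^b$ be the conditional law of the slot given action $b$. Then
\[
\|\bar q-x^*\|_1\le\frac1M,\qquad
\sum_b\bar q(b)\,\|\chi^b-\chi\|_1=\sum_q\chi_q\|q-\bar q\|_1\le\frac2M .
\]
Let $\theta$ be the signal formed by this group and the action $b$. By \eqref{eq:lip}, for every $b'$,
\[
\Big|F^i(\theta,b')-\rho\Big(\sum_q\chi_q\hat m_q(b')\Big)\Big|\le\Lambda V\Big(\tfrac12\|\chi^b-\chi\|_1+\tfrac1M\Big).
\]
If $x^*(b)>0$, it follows that $F^i(\theta)-\bar F^i(\theta)\le\Lambda V(\|\chi^b-\chi\|_1+2/M)$. The remaining actions have conditional probability at most $1/M$, and their gap is at most $V$. So the mean gap in this group is at most $5\Lambda V/M$.

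The leftover group has probability at most $|\mathcal N|/R\le1/M$. The overall mean gap is therefore at most $6\Lambda V/M\le\eta$. Each round uses polynomially many queries, which proves (b).

\subsubsection*{Step 4: Sample every profile (part (c))}

Estimate the law of $X^i(a)$ within $W_1$ distance $V/M$, for all $i$ and all profiles $a$. For any mediator, this determines every $F^i(\theta)$ and $F^i(\theta,b)$ within $\Lambda V/M$. Take an exact correlated equilibrium of the finite expected-cost game of Step 2, built from the estimated laws. By \eqref{eq:approx}, its mean gap in the true stage game is at most $8\Lambda V/M\le\eta$. The values $\hat v^i_t(s)$ can be computed from the same estimates, with no further queries. This proves (c) and completes the proof of Theorem~\ref{thm:upper}. \qed

\end{document}
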